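# Stable laws in the spectral method for graph partitioning: The localized eigenvector and the bisection it produces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spectral method fails on a sparse graph, it still returns a partition. We determine the statistics of that partition for the unnormalized and normalized Laplacians. We consider two-block random graphs whose modules share a bounded, nonconstant degree distribution with minimum degree at least three. The strength of the block structure is assumed to lie below a value defined by the degree distribution and the choice of Laplacian. This range includes graphs with no planted structure and extends beyond the effective-medium estimate of the detectability threshold for the normalized Laplacian. We prove that the second eigenvector is localized in the $\ell^2$ norm but extended in the $\ell^1$ norm, and that the distribution of its elements converges to a scale mixture of totally skewed stable laws of index $\alpha\in(1,2)$. Consequently, its signs divide each module in the unequal proportions $1/\alpha$ and $1-1/\alpha$. The proof establishes the replica-symmetric equations, classifies their solutions, and excludes resonance between defects.

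## I. INTRODUCTION

Spectral bisection divides a graph according to the signs of the second eigenvector of a Laplacian [1]. On sparse graphs it performs worse than Bayesian inference and the non-backtracking matrix [2]. The usual explanation is *localization*: the eigenvector concentrates around a few vertices of atypical degree.

Kawamoto and Kabashima [3] studied this failure in two-block random graphs. They derived replica-symmetric equations for the distribution of the eigenvector elements and estimated the detectability threshold with an effective medium approximation (EMA). They treated localized eigenvectors separately, as decaying solutions around a defect on a tree.

A description of the defect does not tell us what the algorithm returns. A localized eigenvector is tiny at almost every vertex, but the sign rule ignores size. The partition is decided by the far tail of the eigenvector, which carries a vanishing share of its $\ell^2$ norm. Localization alone does not even imply that this partition is uncorrelated with the planted one.

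The rigorous results that we know of do not reach this tail. For random regular graphs, Backhausz and Szegedy [4] proved that almost eigenvectors have Gaussian limits, and He, Huang, and Yau [5] showed that these limits are nondegenerate for the edge eigenvectors. The two sign classes are then balanced, as they are in sufficiently dense Erdős–Rényi graphs [6]. For sparse Erdős–Rényi graphs, localization of the extreme adjacency eigenvectors is known in the $\ell^2$ sense [7]. For the irregular graphs considered here, without planted structure, Dogon and Maor [8] recently obtained a one-sided bound on the second normalized eigenvalue. They proposed $(\log\log N)^{-2}$ as its distance from the spectral edge and left convergence open. On the heuristic side, cavity calculations have suggested fat-tailed, stable-like distributions for the first eigenvector of sparse matrices with fluctuating degrees [9].

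In this paper we prove a limit law for the elements of the localized eigenvector. The degrees are assumed to be bounded, nonconstant, and at least three, and the strength of the block structure is assumed to be below a value $\Gamma_*$ defined in Sec. III. The limit has infinite variance and only one heavy tail. It is the same in both modules, and it gives the sizes of the two parts exactly.

Several tools are adapted from earlier work. Resampling and switching of edges are standard for random regular graphs [10], and sparsity and orientations have long been used to bound eigenvalues [11]. The use of infinite divisibility comes from the theory of the smoothing transform [12]. Our localization and spacing arguments are modeled on the Lifshitz, Agmon, and Wegner estimates for Schrödinger operators [13].

We define the model in Sec. II and state the result in Sec. III. We solve the cavity equations in Sec. IV and prove that they hold on the graph in Sec. V. Section VI treats vectors of small support. Localization and eigenvalue spacing follow in Secs. VII and VIII. The proof is completed in Sec. IX, and Sec. X is a summary.

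## II. TWO-BLOCK RANDOM GRAPHS AND THE SPECTRAL METHOD

We use the ensemble of [3]. Fix $p_1,p_2>0$ with $p_1+p_2=1$. Fix a degree distribution $(b_d)$ with mean $\bar c$, smallest degree $\delta\ge3$, and largest degree $\Delta$, where $\delta<\Delta<\infty$. The module $V_\sigma$ consists of $p_\sigma b_dN+O(1)$ vertices of each degree $d$ in the support. The graph $G$ is uniform among the simple graphs with these degrees and a prescribed number $(\gamma+o(1))N$ of edges between the modules. The strength of the block structure is
$$\Gamma=1-\frac{\gamma}{\bar c\,p_1p_2}\in[0,1).$$
The case $\Gamma=0$ covers the uniform random graph with given degrees: split its vertices into two halves with equal degree statistics and condition on the number of crossing edges.

Let $A$ be the adjacency matrix, $D$ the degree matrix, and $L=D-A$. We treat both Laplacians through the problem $L\psi=\lambda\Omega\psi$, with $\Omega=\mathrm{diag}(\omega_{d_v})$. Here $\omega_d=1$ in the unnormalized case and $\omega_d=d$ in the normalized case. In the latter case $D^{1/2}\psi$ is the eigenvector of $D^{-1/2}LD^{-1/2}$, and it has the same signs as $\psi$. The eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$. Put
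$$H_\lambda=L-\lambda\Omega=\mathrm{diag}(a_{d_v})-A,\qquad a_d=d-\lambda\omega_d,\tag{1}$$
$$r=(\delta-1)^{-1/2},\qquad \lambda_*=(\delta-2/r)/\omega_\delta,\qquad H_*=H_{\lambda_*}.\tag{2}$$
For $0\le\lambda\le\lambda_*$ we have $a_\delta\ge 2/r$, and $a_d$ has slope at least $2r/(1+r^2)\ge4r/3$ in $d$. Hence
$$a_d=(d-1)r+1/r+s_d,\qquad s_d\ge(d-\delta)r/3.\tag{3}$$

We write $\|\cdot\|$ for the $\ell^2$ norm, $\psi^\pm$ for the positive and negative parts of $\psi$, and $\Lambda=\log\log N$. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## III. DISTRIBUTION OF THE ELEMENTS OF THE SECOND EIGENVECTOR

Let $\mathcal T$ be the Galton–Watson tree with root $o$ in which each vertex has degree $d$ with probability $db_d/\bar c$, and then has $d-1$ children. For $0\le\lambda\le\lambda_*$, define
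$$g_v=\Big(a_{d_v}-\sum_i g_i\Big)^{-1},\tag{4}$$
where $i$ runs over the children of $v$. By (3), iteration from zero increases to a solution in $[1/\Delta,r]$. Let $w_v$ be the product of $g_u$ over the strict ancestors $u$ of $v$, and set
$$\tau(t)=\lim_{n\to\infty}\Big(\mathbb E\sum_{|v|=n}w_v^t\Big)^{1/n}.\tag{5}$$
At $\lambda=\lambda_*$, define $\Gamma_*$ and $\alpha$ by
$$\Gamma_*=1/\tau(1),\qquad \tau(\alpha)=1.\tag{6}$$
We will show that $r<\Gamma_*<1$ and $1<\alpha<2$. We will also show that, at $\lambda_*$, there is a unique positive function $W$ of the tree with
$$W_o=g_o^\alpha\sum_iW_i,\qquad \mathbb EW_o=1.\tag{7}$$
Let $S_\alpha$ be a centered $\alpha$-stable variable whose Lévy measure is supported on $(0,\infty)$. With independent copies $(g_i,W_i)$ of $(g_o,W_o)$, also independent of $S_\alpha$, put
$$\Psi_d=\kappa\,\frac{(W_1+\dots+W_d)^{1/\alpha}}{a_d-g_1-\dots-g_d}\,S_\alpha,\tag{8}$$
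where $\kappa>0$ is fixed by $\sum_db_d\,\mathbb E|\Psi_d|=1$.

**Theorem.** *Consider either Laplacian in the ensemble of Sec. II, with $0\le\Gamma<\Gamma_*$. Let $\psi$ be an eigenvector for $\lambda_2$, normalized by $\|\psi\|_1=N$ and $\|\psi^+\|\ge\|\psi^-\|$.*

*(i) For each module $V_\sigma$ and each degree $d$, the empirical distribution of $\psi_v$ over the degree-$d$ vertices of $V_\sigma$ converges weakly, in probability, to the law of $\Psi_d$. In particular,*
$$\frac{\#\{v\in V_\sigma:\psi_v>0\}}{|V_\sigma|}\longrightarrow1-\frac1\alpha\qquad(\sigma=1,2).\tag{9}$$

*(ii) W.h.p., $|\lambda_2-\lambda_*|\le C(\log\log N)^{-2}$ and $\lambda_3-\lambda_2\ge(\log N)^{-C}$.*

*(iii) W.h.p., $\|\psi\|_\infty\ge(\log N)^{-C}\|\psi\|$, and a fraction $1-o(1)$ of $\|\psi\|^2$ lies on one connected set of $N^{o(1)}$ vertices.*

Equation (9) follows from the limit law and Zolotarev's formula $\mathbb P(S_\alpha>0)=1-1/\alpha$ [14]. Since the limit is continuous and the same in both modules, no thresholding of $\psi$ is asymptotically correlated with the planted partition. For the normalized Laplacian, the EMA threshold of [3] is $(\bar c-1)^{-1/2}<r<\Gamma_*$. The theorem therefore also covers an interval that the EMA regards as detectable.

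As an example, take the normalized Laplacian with the degrees $\{3,6\}$ used in [3], and let $b_3\to0$ after $N\to\infty$. Then (4) gives $1/g\to2\sqrt2+\sqrt3$, and $\tau(t)\to5g^t$. Thus $\Gamma_*\to0.912$, compared with the EMA value $0.447$. The method places about $94.3\%$ of each module on one side of the cut.

## IV. SOLUTIONS OF THE CAVITY EQUATIONS

### A. Transfer operator

Label the vertices of $\mathcal T$ by modules. The root label has law $p$, and labels pass to children with the reversible kernel $P_{\sigma\sigma'}=\Gamma 1_{\sigma=\sigma'}+(1-\Gamma)p_{\sigma'}$. A nonzero function $\chi$ with $\sum p_\sigma\chi(\sigma)=0$ satisfies $P\chi=\Gamma\chi$.

Let $d$ be the degree of the root and $B=a_d-\sum_{i=1}^{d-2}g_i$, so that $B\ge r+1/r+s_d$. For functions on $[0,r]$, define
$$\mathcal K_zf(x)=\mathbb E\big[(d-1)\,x'^{\,z}f(x')\big],\qquad x'=1/(B-x).\tag{10}$$
The maps $x\mapsto x'$ contract by $r^2$, and $\log x'$ is uniformly Lipschitz in $x$. We use the following standard consequences, which are the Ruelle–Perron–Frobenius and Hennion theorems [15]. For real $t$ there are a number $\tau(t)>0$, a positive Lipschitz eigenfunction $e_t$, and a probability measure $\pi_t$ such that $\tau(t)^{-n}\mathcal K_t^nf\to\pi_t(f)e_t$ uniformly for every continuous $f$. On Lipschitz functions, the essential spectral radius of $\mathcal K_z$ is at most $r^2\tau(\mathrm{Re}\,z)$.

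If $Y_v$ is a function of the data in the subtree at $v$, conditioning along the path to $v$ gives
$$\mathbb E\sum_{|v|=n}f(g_o)w_v^zY_v=\mathbb E\big[\mathcal K_z^nf(g_o)\,Y_o\big].\tag{11}$$
If $\chi(\sigma_o)$ is inserted on both sides, the right side acquires a factor $\Gamma^n$. In particular $\mathbb E\sum_{|v|=n}w_v^t\asymp\tau(t)^n$, in agreement with (5). The function $\tau$ is log-convex, strictly decreasing in $t$, and nondecreasing in $\lambda$.

Let $\tilde w_v$ be $w_v$ recomputed with $g_v$ replaced by zero. By contraction, $\tilde w_v\asymp w_v$, and $\tilde w_v$ is independent of the subtree at $v$.

Equation (4) can be rewritten in two ways:
$$r-g_v=rg_v\Big(s_{d_v}+\sum_i(r-g_i)\Big),\tag{12}$$
$$g_v\sum_i(1-g_i)=1-g_v+\lambda\omega_{d_v}g_v.\tag{13}$$
Iterating (12) gives $\sum_vr^{|v|}w_vg_vs_{d_v}\le1$. The degree is nonconstant, so generation $n$ contributes at least $c(r\tau(1))^n$ to the expectation. Hence $\tau(2)\le r\tau(1)<1$. Iterating (13) gives $\tau(1)\ge1+\lambda/\Delta$. This proves $r<\Gamma_*<1$ and $1<\alpha<2$.

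Finally, let $\underline g^{(n)}$ and $\bar g^{(n)}$ be the root values obtained from the boundary values $0$ and $r$ in generation $n$. Every solution of (4) in $[0,r]$ lies between them. Subtracting the two recursions gives
$$\mathbb E\sup_{0\le\lambda\le\lambda_*}\big(\bar g^{(n)}-\underline g^{(n)}\big)\le r^{n+1}\,\mathbb E\sum_{|v|=n}w_v\big|_{\lambda=\lambda_*}\longrightarrow0.\tag{14}$$
Thus the solution is almost surely unique and can be approximated locally.

### B. Classification

A *solution of the cavity equations* is a pair of laws $(q_1,q_2)$ for $(g,h)\in[0,r]\times\mathbb R$ that is reproduced by (4) and
$$h_v=g_v\sum_ih_i.\tag{15}$$
That is, if the children have independent laws $\sum_{\sigma'}P_{\sigma\sigma'}q_{\sigma'}$, the parent has law $q_\sigma$. These are the saddle-point equations of [3], whose variables $A,H$ correspond to $g=1/(1+A)$ and $h=H/(1+A)$.

By Kolmogorov extension, a solution defines a process on the labeled tree. Given that tree, the $h_v$ on an antichain are independent, and the law of $h_v$ depends only on the subtree at $v$. On every finite cutset, $h_o=\sum w_vh_v$. Below, conditioning on $\mathcal T$ includes the labels.

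**Proposition 1.** *Let $0\le\lambda\le\lambda_*$ and $\Gamma<\Gamma_*$, and consider a solution with $\mathbb E|h|<\infty$.*

*(a) If $\mathbb Eh^2<\infty$, then $h=0$ when $\lambda>0$, and $h$ is a constant multiple of $1-g$ when $\lambda=0$.*

*(b) If $\lambda=\lambda_*$ and $h\not\equiv0$, then (7) has a unique positive solution. There are constants $c_\pm\ge0$ such that, given $\mathcal T$, the variable $h_o$ is centered and stable, with Lévy density $c_\pm W_o|t|^{-1-\alpha}$ on $\pm t>0$.*

*Proof. Step 1: the conditional mean.* By (11), the signed measure $f\mapsto\mathbb E[\chi(\sigma_o)f(g_o)h_o]$ is invariant under $\Gamma\mathcal K_1$. It vanishes because $\Gamma\tau(1)<1$. So $\mathbb E[h\mid g,\sigma]$ does not depend on $\sigma$.

The measure $\mu(f)=\mathbb E[f(g_o)h_o]$ is invariant under $\mathcal K_1$. Applied to $1/(1-xy)$ in either variable, $\mathcal K_1$ gives $\mathbb E[(d-1)/(B-x-y)]$. Therefore $F(x)=\int(1-xy)^{-1}\mu(dy)$ satisfies $\mathcal K_1F=F$. It belongs to the Hardy space $H^2$ of the unit disk, and it determines $\mu$. Appendix B shows that the space of such $F$ is zero when $\lambda>0$ and has dimension at most one when $\lambda=0$. In the latter case $h=1-g$ is a solution, by (13).

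Let $\mathcal G_n$ be generated by the first $n$ generations of the labeled tree, and $\mathcal F_n$ by $\mathcal G_n$ and $(g_v)_{|v|=n}$. Then $\mathbb E[h_o\mid\mathcal F_n]=\sum_{|v|=n}w_v\mathbb E[h_v\mid g_v,\sigma_v]$. Letting $n\to\infty$, we find that $\mathbb E[h_o\mid\mathcal T]$ is zero when $\lambda>0$ and a multiple of $1-g_o$ when $\lambda=0$. If $\mathbb Eh^2<\infty$, then (11) gives $\mathbb E\,\mathrm{Var}(h_o\mid\mathcal T)\le C\tau(2)^n\to0$. This proves (a). From now on $\lambda=\lambda_*$.

*Step 2: a tail bound.* We claim that
$$\rho(y):=\mathbb P(|h_o|>y)\le Cy^{-\alpha}.\tag{16}$$
For $y\ge1$, let $Z$ count the vertices with $yw_v\in(1/\Delta,1]$ and $|h_v|>y$. The first condition defines a union of boundedly many antichains. The $h_v$ are conditionally centered, so the Marcinkiewicz–Zygmund inequality gives $\mathbb E\sqrt Z\le C\,\mathbb E|h_o|$.

Let $(x_j)$ be the Markov chain with kernel $f\mapsto\mathcal K_\alpha(e_\alpha f)/e_\alpha$, started at $x_0=g_o$, and put $w=x_1\cdots x_n$. As in (11), for $\Phi\ge0$,
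$$\mathbb E\sum_{|v|=n}\Phi(w_v,h_v)=\mathbb E\Big[\frac{e_\alpha(x_0)}{e_\alpha(x_n)}\,w^{-\alpha}\Phi(w,h_o)\Big].$$
As $n$ varies, $w$ visits any window $[u/C,Cu]$ boundedly often, and it visits $(1/(\Delta y),1/y]$ at least once. Hence $\mathbb EZ\asymp y^\alpha\rho(y)$.

For the second moment, pairs of vertices on a common ray contribute at most $C\,\mathbb EZ$. For the other pairs, condition on $\tilde w_u$ at their last common ancestor $u$ and apply the first-moment bound in two distinct subtrees. Since $\tau(2\alpha)<1$, they contribute at most
$$C\,\mathbb E\sum_u\big[(y\tilde w_u)^\alpha\rho(y)\big]^2\le C\,(y^\alpha\rho(y))^2.$$
If $y^\alpha\rho(y)\ge1$, the Paley–Zygmund inequality now gives $\mathbb E\sqrt Z\ge c\,(y^\alpha\rho(y))^{1/2}$. This proves (16).

*Step 3: infinite divisibility.* Let $M_v=\mathbb E[|h_v|\mid\mathcal T]$. By Jensen's inequality, $w_vM_v$ decreases along rays. Thus $R_o=\lim_n\max_{|v|=n}w_vM_v$ exists, and $R_o=\max_{|v|=n}w_vR_v$. By (16),
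$$\mathbb P(R_o>2y)\le\mathbb P(M_o>2y)\le y^{-1}\mathbb E(|h_o|-y)_+\le Cy^{-\alpha}.$$
A union bound using $\tilde w_v$ gives
$$\mathbb P(R_o>x\mid\mathcal G_n)\le Cx^{-\alpha}\,\mathbb E\Big[\sum_{|v|=n}w_v^\alpha\,\Big|\,\mathcal G_n\Big].$$
The left side tends to $1_{R_o>x}$. So $R_o^\alpha$ is bounded by a constant times the lower limit of the conditional expectations, and $\mathbb ER_o^\alpha<\infty$ by Fatou's lemma. Then $\mathbb P(R_o>y)=o(y^{-\alpha})$, and repeating the union bound yields $R_o=0$.

Given $\mathcal T$, the sums $h_o=\sum_{|v|=n}w_vh_v$ therefore form a null array. By the convergence criterion for such arrays [16, Ch. 15], $h_o$ is conditionally infinitely divisible. Its Lévy measure $\nu_o$ is the vague limit, away from zero, of the sum of the laws of the terms. Its Gaussian variance is at most the lower limit of the sum of their second moments truncated at any level $y$. By (16), this sum has expectation at most $Cy^{2-\alpha}$, so there is no Gaussian part. Similarly, $\mathbb E\nu_o(|t|>y)\le Cy^{-\alpha}$. Uniqueness of the Lévy measure gives $\nu_o(\cdot)=\sum_i\nu_i(\cdot/g_o)$.

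*Step 4: the Lévy measure.* Define a measure on $[0,r]\times\mathbb R$ by
$$m(f)=\mathbb E\int_0^\infty f(g_o,\log t)\,t^\alpha\,\nu_o(dt).$$
It has uniformly bounded mass on the strips $[0,r]\times[y,y+1]$. It is invariant under
$$\widetilde{\mathcal K}f(x,y)=\mathbb E\big[(d-1)x'^{\,\alpha}f(x',y+\log x')\big].$$
The same measure with $\chi(\sigma_o)$ inserted is invariant under $\Gamma\widetilde{\mathcal K}$ and dominated by $Cm$, so it vanishes.

We claim that $1-\mathcal K_{\alpha+i\xi}$ is invertible on Lipschitz functions for real $\xi\ne0$. Otherwise, by the bound on the essential spectral radius, it annihilates some $f\ne0$. Consider the closed set on which $|f/e_\alpha|$ is maximal. By equality in the triangle inequality, this set is invariant under $x\mapsto x'$ for every $B$ in the support, and on it $(f/e_\alpha)(x)=x'^{\,i\xi}(f/e_\alpha)(x')$. It contains the fixed point $\zeta_B$ of each map, so $\zeta_B^{i\xi}=1$. This allows only finitely many values of $B$. But $g_o<r$ almost surely by (12), while $r$ lies in the support of $g_o$. So $B$ has infinite support, which proves the claim.

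Take a Lipschitz function $u$ and $\varphi(y)=\int\hat\varphi(\xi)e^{i\xi y}d\xi$, with $\hat\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. The function
$$f(\cdot,y)=\int\hat\varphi(\xi)e^{i\xi y}(1-\mathcal K_{\alpha+i\xi})^{-1}u\,d\xi$$
decays rapidly in $y$ and satisfies $f-\widetilde{\mathcal K}f=u\otimes\varphi$. Hence $m(u\otimes\varphi)=0$. The Fourier transform of $m(u\otimes\cdot)$ is therefore supported at zero, so $m(u\otimes\cdot)$ has a polynomial density. Boundedness makes that density constant. Invariance then gives $m=c_+\pi_\alpha\otimes dy$. The negative half-line gives a constant $c_-$ in the same way.

Since $h\not\equiv0$, one of $c_\pm$ is positive. Thus $\pi_\alpha$ has a density $\vartheta$ with respect to the law of $g_o$, and
$$\mathbb E[\nu_o(\pm t>y)\mid\mathcal F_n]=\frac{c_\pm}{\alpha y^\alpha}\sum_{|v|=n}w_v^\alpha\,\vartheta(g_v).$$
By martingale convergence, the sum converges in $L^1$ to a solution $W_o$ of (7), and $\nu_o$ has the stated form. Every vertex has at least two children, so $\mathbb P(W_o=0)$ is zero or one, and hence zero. For any other solution $W'$, the measure $\mathbb E[W';g\in\cdot]$ is invariant under $\mathcal K_\alpha$ and so equals $\pi_\alpha$. The same martingale then gives $W'=W$. ∎

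## V. VALIDITY OF THE CAVITY EQUATIONS ON THE GRAPH

On $G$, let $g_{v\to u}$ be the solution of (4) on directed edges obtained by iteration from zero. The children of $v\to u$ are the edges $i\to v$ with $i\ne u$. For a vector $\psi$, put $h_{v\to u}=\psi_v-g_{v\to u}\psi_u$, and call $(g_{v\to u},h_{v\to u})$ a *message*. Substitution gives
$$h_{v\to u}=g_{v\to u}\Big(\sum_{i\ne u}h_{i\to v}+(H_\lambda\psi)_v\Big),\tag{17}$$
$$\Big(a_{d_v}-\sum_ig_{i\to v}\Big)\psi_v=\sum_ih_{i\to v}+(H_\lambda\psi)_v.\tag{18}$$
The coefficient of $\psi_v$ in (18) is at least $1/r-r>0$. What remains to be proved is the independence of the incoming messages.

**Proposition 2.** *Let $\lambda\in[0,\lambda_*]$ and $\psi$ be functions of $G$, with $\|\psi\|_1\le N$ and $\|H_\lambda\psi\|_1/N\to0$ in probability. Let $q_\sigma^N$ be the empirical law of the messages leaving vertices of $V_\sigma$. For bounded Lipschitz $\Phi$, the average of $\Phi(\text{messages entering }v)$ over the degree-$d$ vertices of $V_\sigma$ differs from*
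$$\int\Phi\;d\Big(\sum_{\sigma'}P_{\sigma\sigma'}q^N_{\sigma'}\Big)^{\otimes d}$$
*by a quantity tending to zero in probability.*

*Proof.* We begin with an observation. Suppose that a matrix $T$ has $p$ columns, $\|T\|_{\rm HS}^2\le\beta^3p$, and $\|x\|_1\le p$. At most $\beta p$ coordinates of $x$ exceed $1/\beta$ in size, and the others have squared norm at most $p/\beta$. At most $\beta p$ singular values of $T$ exceed $\beta$. Hence $Tx$ is within Euclidean distance $\sqrt{\beta p}$ of the span of at most $\beta p$ columns and the leading $\beta p$ left singular vectors.

Work in the pairing model of Appendix A, with $\psi=0$ on nonsimple graphs. Select each vertex independently with probability $\theta$. Call the selected set $R$, put $m=\theta N$, and let $Y$ be the set of edges directed from $R^c$ to $R$. Round $\lambda$ to a point $\lambda'$ of a finite grid, and fix an integer $n$. In this proof, $o(\cdot)$ refers to the limits $N\to\infty$, mesh $\to0$, $n\to\infty$, and $\theta\to0$, in that order.

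Let $\mathcal F$ record $R$, all pairs that do not join $R$ to $R^c$, and the module of the partner of each remaining half-edge in $R$. Given $\mathcal F$, those partners are assigned by an independent uniform bijection for each module. We will show that the messages on $Y$ are close to one of $e^{o(m)}$ vectors determined by $\mathcal F$.

Define $g^-$ at $\lambda'$ as before, but with $g^-_{v\to u}=0$ for $v\in R$. Define $h^-$ from $g^-$ and $\psi$. Put
$$(\mathcal Bx)_{v\to u}=g^-_{v\to u}\sum_{i\ne u}x_{i\to v}.$$
If edges between $R$ and $R^c$ are indexed by their half-edge in $R^c$ and a direction, $\mathcal B$ is determined by $\mathcal F$ and $\lambda'$. Iterating (17) gives
$$h^-|_Y=T_1x+T_2h^-+\text{error},\qquad x_{v\to u}=\psi_v1_{v\in R}.$$
Here $T_1$ is $\sum_{j<n}\mathcal B^j$ restricted to rows in $Y$ and columns with tail in $R$, and $T_2$ is $\mathcal B^n$ restricted to rows in $Y$. The error has $\ell^1$ norm $o(m)$.

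For a row whose neighborhood is a tree, each entry is a path product of the $g^-$, bounded by the product of the $g$ at $\lambda_*$. A nonzero entry of $T_1$ in such a row requires two selected vertices. Local convergence, (14), and $\tau(2)<1$ give, for large $N$,
$$\mathbb E\|T_1\|^2_{\rm HS}\le C\theta m,\qquad \mathbb E\|T_2\|_{\rm HS}^2\le C\tau(2)^nN.$$
Put $K=\theta^{-1/10}$. Since $R$ is independent of $\psi$, both $\|x\|_1$ and $\|h^-|_Y\|_1$ are at most $Km$ with probability $1-o(1)$.

Apply the observation to $T_1$ and $x/K$ with $\beta=\theta^{1/4}$, and to $T_2$ and $h^-/C$ with $\beta=\tau(2)^{n/4}$. With probability $1-o(1)$, the vector $h^-|_Y$ is within $\ell^1$ distance $o(m)$ of one of $e^{o(m)}$ subspaces of dimension $O(\theta^{1/4}m)$, all determined by $\mathcal F$. In each subspace, the $\ell^1$ ball of radius $2Km$ has an $(m/K)$-net of size $(CK^2)^{O(\theta^{1/4}m)}=e^{o(m)}$. This produces the required family of message vectors.

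Fix a member of the family. Consider the average of $\Phi$ over the degree-$d$ vertices of $R\cap V_\sigma$ that have no selected neighbor. A transposition changes it by $O(1/m)$. The neighbor labels have asymptotic frequencies $P_{\sigma\cdot}^{\otimes d}$. So the conditional mean of this average is, up to $o(1)$, the product integral formed from that member's empirical laws on $Y$. By the concentration inequality of Appendix A, a deviation of $\epsilon$ has probability at most $2e^{-c\epsilon^2m}$. A union bound proves the product formula for the whole family, and hence for $(g^-,h^-)$.

By (14), the average of $|g^--g|$ over $Y$ is $o(1)$. Also $h^--h=(g-g^-)\psi_u$, and the sampled values $\psi_u$ are tight. We may therefore return to $(g,h)$. Finally, $R$ is an independent sample, so averages over $R$ and $Y$ approximate those over the whole graph. ∎

The bound $\|\psi\|_1\le N$ makes the laws $q_\sigma^N$ tight. By (17), their subsequential limits are integrable solutions of the cavity equations at the limiting value of $\lambda$. By (18), the corresponding limit of $\psi_v$ at degree $d$ is $\sum_{i\le d}h_i/(a_d-\sum_{i\le d}g_i)$, with independent messages.

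## VI. VECTORS SUPPORTED ON SMALL SETS

Appendix A shows that, w.h.p., every set $U$ of at most $N/2$ vertices spans at most
$$|U|\big(1+C/\log(N/|U|)\big)\tag{19}$$
edges. Suppose that $\phi$ is supported on a set $S$ with $|S|\le N/2$. Let $F$ be the set of edges meeting $S$, and put $\epsilon_S=C/\log(N/|S|)$.

For any nonnegative weights on $F$, we can orient all but a fraction $\epsilon_S$ of the weight so that every vertex has at most one parent. Indeed, the edge sets that can be assigned injectively to their endpoints form a transversal matroid. By (19) and Hall's theorem, every $F'\subset F$ has rank at least $(1-\epsilon_S)|F'|$. The greedy algorithm then gives the orientation. If $F$ is a forest, we may take $\epsilon_S=0$. Vertices without a parent are called roots.

**Lemma 3.** *If $|S|\le cN$, then $\|\phi\|_1\le C\|H_*\phi\|_1$.*

*Proof.* Orient with weights $|\phi_u|+|\phi_v|$, and put $\rho=\|H_*\phi\|_1+\epsilon_S\|\phi\|_1$. Form the messages of $\phi$ at $\lambda_*$. Write $(g_v,h_v)$ for the message from $v$ to its parent $u(v)$. The values $h$ on unoriented edges have total size $O(\rho)$.

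Summing (17) gives $\sum|h_v|\le r\sum|h_v|+C\rho$, so $\sum|h_v|\le C\rho$. By (18), the roots carry $\ell^1$ mass at most $C\rho$.

Now multiply (13) by $|\phi_v|/g_v$ and sum over the nonroots. Put $Z=\sum(1-g_v)|\phi_{u(v)}|$. The left side is at most $Z+C\rho$. Since $|\phi_v|/g_v\ge|\phi_{u(v)}|-\Delta|h_v|$, the right side is at least $Z-C\rho+\lambda_*\sum|\phi_v|$. Thus $\|\phi\|_1\le C\rho$, which proves the claim when $\epsilon_S$ is small. ∎

We next define the defects. For an edge $e$ at $v$, count the non-backtracking paths $v=v_0,\dots,v_k$ that do not start with $e$ and have $d_{v_0}=\dots=d_{v_{k-1}}=\delta$. Let $X_k$ be the set of vertices for which this count exceeds $(\delta-1)^k/4$ for some $e$.

**Lemma 4.** *For every $k\ge1$,*
$$\langle\phi,H_*\phi\rangle\ge\frac{c_0}{k^2}\big(\|\phi\|^2-8\|\phi1_{X_k}\|^2\big)_+-C\epsilon_S\|\phi\|^2.\tag{20}$$

*Proof.* Orient with weights $\phi_u^2+\phi_v^2$. On an edge with parent $u$ and child $v$, use
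$$-2\phi_u\phi_v=r^{-1}(\phi_v-r\phi_u)^2-r\phi_u^2-r^{-1}\phi_v^2.$$
By (3), $\langle\phi,H_*\phi\rangle+C\epsilon_S\|\phi\|^2$ is at least
$$Q=\sum_vs_{d_v}\phi_v^2+r^{-1}\sum_{\rm nonroots}(\phi_v-r\phi_{u(v)})^2+(r^{-1}-r)\sum_{\rm roots}\phi_v^2.$$
Put $(T\phi)_v=r\phi_{u(v)}$ if $v$ has a parent that is a nonroot of degree $\delta$, and $(T\phi)_v=0$ otherwise. Then $\|T\|\le1$ and $\|\phi-T\phi\|^2\le CQ$. Counting descending paths gives $\|T^k\phi\|\le\frac12\|\phi\|+\|\phi1_{X_k}\|$. Hence $\frac12\|\phi\|\le k\|\phi-T\phi\|+\|\phi1_{X_k}\|$, and squaring proves (20). ∎

## VII. LOCALIZATION OF THE SECOND EIGENVECTOR

Appendix A shows that, w.h.p.,
$$\lambda_2\le\lambda_*+C\Lambda^{-2},\qquad |X_k|\le CN\exp(-c2^k)\quad(k\le\Lambda).\tag{21}$$
Write $H=H_{\lambda_2}$. By (20) and (21), there is a constant $c_1\in(0,1)$ such that
$$\langle\phi,H\phi\rangle\ge ck^{-2}\big(\|\phi\|^2-16\|\phi1_{X_k}\|^2\big)\tag{22}$$
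whenever $k\le c_1\Lambda$ and $k^2\le c_1\log(N/|\mathrm{supp}\,\phi|)$.

Let $\psi$ be the second eigenvector with $\|\psi\|_1=N$. The vectors $H\psi^+$, $H\psi^-$, and $H|\psi|$ are pointwise nonpositive. We first show that a heavy tail at typical vertices forces very large elements elsewhere.

**Lemma 5.** *Let $u=\psi^+$ or $\psi^-$. Suppose that, along a sequence of graphs satisfying (19) and (21), the empirical law of $u$ converges to a law with infinite moment of order $\alpha$. Then eventually $\|u\|^2\ge N\exp(c_2\Lambda^2)$, where $c_2>0$ depends only on the ensemble.*

*Proof.* Put $m_j=N^{-1}\sum_v\min(u_v,e^{2^j})^2$. Fix a large constant $j_0$. For $j_0\le j\le c_1\Lambda/2$, set $t=2^{j-2}$ and $\bar u=\min(u,e^{8t})$. Choose a 1-Lipschitz function $f$ with values in $[0,1]$ that equals one on $[2,5]$ and vanishes outside $(1,6)$. Put $f_v=f(\log\bar u_v/t)$ and $\phi_v=f_v\bar u_v$.

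Wherever $f_v\ne0$ we have $(H\bar u)_v\le0$. Indeed, either no neighbor is truncated, or one neighbor already contributes $e^{8t}\ge\Delta\bar u_v$. Using $xy\log^2(x/y)\le(x-y)^2$, we obtain
$$\langle\phi,H\phi\rangle=\langle f^2\bar u,H\bar u\rangle+\sum_{\{v,v'\}\in E(G)}\bar u_v\bar u_{v'}(f_v-f_{v'})^2\le CNm_{j+1}/t^2.$$
The support of $\phi$ has at most $Ne^{-t}$ vertices, so (22) applies with $k=2j$. Since $|X_{2j}|e^{12t}\le N$, it gives $\|\phi\|^2/N\le Cj^2m_{j+1}/t^2+16$. Splitting the vertices at the heights $e^{2t}$ and $e^{5t}$ now yields
$$m_j\le m_{j-1}+\|\phi\|^2/N+e^{-2t}m_{j+1}\le m_{j-1}+2^{-j}m_{j+1}+16.$$
Consequently, $m_j>2m_{j-1}+32$ implies $m_{j+1}\ge2^{j-1}m_j>2m_j+32$.

The limiting law satisfies $m_j>2m_{j-1}+32$ for some fixed $j\ge j_0$. Otherwise $m_j=O(2^j)$, and its tail would be $O(y^{-2}\log y)$, contrary to $\alpha<2$. So this inequality holds for large $N$. Iterating up to $j=\lfloor c_1\Lambda/2\rfloor$ proves the lemma. ∎

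In the rest of this section and in Sec. VIII, we work on the event
$$\|\psi\|^2\ge N\exp(c_2\Lambda^2).\tag{23}$$
Put $k=\lfloor c_3\Lambda\rfloor$, $\ell=k^4$, and $X=X_k$, where $c_3$ is a sufficiently small constant chosen after $c_2$. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$ for some $c>0$. Appendix A shows that, w.h.p., every component of the $3\ell$-neighborhood of $X$ contains at most $(\log N)^2$ points of $X$.

**Lemma 6.** *W.h.p., (23) implies $|\lambda_2-\lambda_*|\le C\Lambda^{-2}$, with $C$ independent of $c_3$. It also implies that there is a unit vector $\phi\ge0$, supported in a connected set of $N^{o(1)}$ vertices, such that $\|H\phi\|$ is negligible and $\phi_x\ge c/\log N$ for some $x\in X$.*

*Proof.* Put $K=\exp(c_2\Lambda^2/2)$. The vector $(|\psi|-K)_+$ has at most $N/K$ nonzero elements, and its squared distance from $|\psi|$ is at most $KN\le\|\psi\|^2/K$. Let $u$ be its normalization in $\ell^2$. Then $Hu$ is bounded above by a vector of negligible norm. Equation (20) gives $\lambda_2\ge\lambda_*-C\Lambda^{-2}$, and (22) gives $\|u1_X\|^2\ge1/17$.

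Let $u_j$ be the restriction of $u$ to the vertices at distance at least $j$ from $X$. For $j\ge1$, (22) gives
$$ck^{-2}\|u_{j+1}\|^2\le\langle u_j,Hu_j\rangle\le\Delta\big(\|u_{j-1}\|^2-\|u_{j+1}\|^2\big)+\text{negligible}.\tag{24}$$
Iterating shows that $\|u_\ell\|$ is negligible.

Split $u-u_\ell$ among the components of $\{v:\mathrm{dist}(v,X)<\ell\}$. Each component has $N^{o(1)}$ vertices. The values of the quadratic form of $H$ on the pieces add up to at most a negligible quantity. Each is at least $-N^{-1+o(1)}$ times the squared norm of the piece, because $H\ge0$ on the $\Omega$-orthogonal complement of the constants.

The pieces that have at least $1/34$ of their squared norm on $X$ carry total squared norm at least $1/34$. One of them, after normalization, is therefore a vector $\phi$ with $\langle\phi,H\phi\rangle$ negligible. The same positivity gives $\|H\phi\|^2\le C\langle\phi,H\phi\rangle+N^{-1+o(1)}$. The component has at most $(\log N)^2$ points of $X$, which gives the bound on $\phi_x$. ∎

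## VIII. ABSENCE OF RESONANCE BETWEEN DEFECTS

Two defects with almost equal eigenvalues could share the eigenvector with opposite signs, producing two heavy tails. We now exclude this.

**Proposition 7.** *W.h.p., (23) implies $\lambda_3-\lambda_2\ge(\log N)^{-C}$.*

*Proof. Step 1: response of a branch.* Let $f$ be a half-edge at $z$, belonging to an edge $zz'$. Its branch $B_f$ consists of the vertices reached from $z$ by non-backtracking paths of length at most $\ell$ that do not start with $f$. Call $f$ *tame* if the edges meeting $B_f$ form a tree and $H_*\ge c_0k^{-2}$ on vectors supported in $B_f$. By (20), it suffices that those edges form a tree and that $B_f$ avoid $X$.

Let $|E-\lambda_*|\le C\Lambda^{-2}$. On a tame branch, $H_E$ lies between $(1\pm\beta)H_*$, where $\beta$ can be made arbitrarily small by the choice of $c_3$. Let $U_f\ge0$ be supported on $B_f$ and solve $H_EU_f=1_z$ there. Put $g_f(E)=U_f(z)$. These values obey (4), with boundary values zero. Moreover,
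$$g_f(E)=(1+O(\beta))g_f(\lambda_*),\qquad\|U_f\|\le Ck,\qquad|\partial_Eg_f|\le Ck^2.$$
The iteration (24), with distances measured from $z$, shows that $U_f$ is negligible at depth $\ell$. Hence, on the whole graph,
$$H_EU_f=1_z-g_f1_{z'}+\text{negligible}.\tag{25}$$

Call a branch *low* if its root has degree greater than $\delta$. Then $g_f(\lambda_*)\le(1/r+r/3)^{-1}<r$. Call it *high* if its first $j$ generations have degree $\delta$. Then $g_f(\lambda_*)\ge rj/(j+1)$. Fix $j$ large and $\beta$ small, so that $g_f(E)$ on tame high branches exceeds its values on tame low branches by a positive constant.

*Step 2: anticoncentration.* W.h.p., for all such $E$ and all intervals $I$ with $|I|\ge e^{-\Lambda^2}$,
$$\#\{f\text{ tame}:g_f(E)\in I\}\le CN|I|^{c_4}.\tag{26}$$
To see this, fix $E$. Let $Q_n(t)$ be the supremum, over intervals of length $t$, of the probability that a Galton–Watson branch of depth $n$ is tame and has its value in the interval. For small $t$, the interval misses either the low values or the high values. So the first $j$ generations exclude it with probability at least $c$.

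Otherwise, condition also on all but one of the subbranches in generation $j$. Tameness passes to subbranches. Between two tame completions, a change in the value of the remaining subbranch changes the root value by at least $\Delta^{-2j}$ times as much. Therefore
$$Q_n(t)\le(1-c)\,Q_{n-j}(\Delta^{2j}t).$$
This gives $Q_\ell(t)\le Ct^{c_4}$ for $t\ge e^{-\Lambda^2}$. Applying the local frequency estimate of Appendix A to a net of $N^{o(1)}$ energies and intervals proves (26).

*Step 3: switching.* Let $\epsilon=(\log N)^{-C_2}$, with $C_2$ to be chosen. Call a simple pairing *bad* if it has all the high-probability properties above, satisfies (23), and has $\lambda_3-\lambda_2\le\epsilon$. For each bad pairing, put $E=\lambda_2$ and choose $\phi,x$ as in Lemma 6.

By (19), the ball of radius $3\ell$ about $x$ contains at most one cycle. So one of the branches leaving $x$ is a tree throughout this ball. At depth $C\Lambda$ it has more than $(\log N)^2$ disjoint subbranches, and one of them avoids $X$. That subbranch has a vertex $z$ of degree greater than $\delta$ within $k$ generations. Let $z'$ be the parent of $z$, and let $e,f$ be the half-edges of $z'z$ at $z',z$. Then $f$ is tame and low.

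For adjacent vertices, $\Delta\phi_v\ge\phi_{v'}-\text{negligible}$. Hence $\phi_{z'}\ge\eta:=(\log N)^{-C_1}$, where $C_1$ does not depend on $C_2$. In the span of the second and third eigenvectors, choose also a unit vector $\phi^0$ with $\phi^0_{z'}=0$. It satisfies $\|H_E\phi^0\|\le C\epsilon$.

There are at least $cN$ half-edges $f'$, at a vertex $y$ of an edge $yy'$, such that:

- $y$ is in the same module as $z$, at distance greater than $3\ell$ from it;
- $f'$ is tame and high;
- $|\phi|$ and $|\phi^0|$ are at most $\epsilon$ at $y$ and $y'$.

Indeed, high branches have positive density in each module, and the other requirements exclude only $o(N)$ half-edges.

Exchange $f$ and $f'$. This replaces the edges $z'z,y'y$ by $z'y,y'z$ and preserves the constraints of the ensemble. We use primes for the matrix and eigenpairs of the new graph. Put $\phi'=\phi+\phi_{z'}(U_{f'}-U_f)$, so that $\|\phi'\|\le Ck$ and $\phi'_{z'}=\phi_{z'}$. Pairing (25) with $\phi$ gives $\phi_z=g_f\phi_{z'}+O(k\epsilon)$. Up to errors of norm $O(k\epsilon)$,
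$$H'_E\phi=\phi_{z'}(1_z-1_y)+\phi_z(1_{z'}-1_{y'}),$$
$$H'_EU_{f'}=1_y-g_{f'}1_{z'},\qquad H'_EU_f=1_z-g_f1_{y'}.$$
Combining these relations, we obtain
$$H'_E\phi'=-(g_{f'}-g_f)\,\phi_{z'}1_{z'}+O(k\epsilon).\tag{27}$$
The same calculation for $\phi^0$ gives $\|H'_E\phi^0\|=O(k\epsilon)$.

*Step 4: counting preimages.* Fix the new pairing. The matrix has changed by rank at most four, so $\lambda_6'\ge E$. By (27), $\langle\phi',H'_E\phi'\rangle\le-c\eta^2$. Expand this form in the $\Omega$-orthonormal eigenvectors $\psi_i'$. For some $i\le5$ we must have $|\langle\psi_i',H'_E\phi'\rangle|\ge c\eta^2/k$. Then (27) gives $|\psi_i'(z')|\ge c\eta^2/k$. There are thus at most $Ck^2\eta^{-4}$ choices of $e$, and $e$ determines its new partner $f'$.

The bound for $\phi^0$ places $E$ within $O(k\epsilon)$ of one of $\lambda_1',\dots,\lambda_6'$. Consider two preimages with the same $e$ and the same index among these six. Their energies differ by $O(k\epsilon)$. Pair equation (27) for each with the vector $\phi'$ of the other. By symmetry of the matrix, their values of $g_{f'}-g_f$ differ by $O(k^3\epsilon/\eta^2)$. So, at the energy of one fixed preimage, all possible $f$ have $g_f$ in an interval of this length.

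A switching changes only $N^{o(1)}$ branches, so (26) remains valid for the new pairing. Each bad pairing admits at least $cN$ switchings, and $e,f$ determine the preimage. Double counting gives
$$\mathbb P(\text{bad})\le Ck^2\eta^{-4}\,(k^3\epsilon/\eta^2)^{c_4},$$
which tends to zero when $C_2$ is large. ∎

## IX. PROOF OF THE LIMIT LAW

By the subsequence criterion for convergence in probability, we may assume that the high-probability statements above hold eventually and that Proposition 2 holds almost surely for the two normalizations used below. We fix such a realization and identify all subsequential limits. Proposition 2 is applied with $\lambda=\min(\lambda_2,\lambda_*)$, which is allowed by (21).

We first show that $\lambda_2\to\lambda_*$. Suppose that a subsequence has a smaller limit, and temporarily normalize $\|\psi\|^2=N$. The limiting cavity solution has finite variance. By Proposition 1(a), the limiting law of $\psi_v$ is a point mass. It is located at zero, because $\sum_v\omega_{d_v}\psi_v=0$ and the second moments are bounded. Thus $\psi$ is within $o(\sqrt N)$ of a vector supported on $o(N)$ vertices. Equation (20) gives $\lambda_2\ge\lambda_*-o(1)$, a contradiction.

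Now normalize as in the theorem and pass to a subsequence along which the message laws converge. For large fixed $K$, apply Lemma 3 to $\mathrm{sgn}(\psi)(|\psi|-K)_+$. Since $\|H_*\psi\|_1=o(N)$, this gives
$$\sum_v(|\psi_v|-K)_+\le CK\,\#\{v:|\psi_v|>K\}+o(N).$$
The limiting law is integrable, so the right side divided by $N$ tends to zero as $N\to\infty$ and then $K\to\infty$. The limit therefore has absolute mean one. In particular it is nonzero, and Proposition 1(b) applies.

If $c_\pm>0$, then the limit of $\psi^\pm$ has infinite moment of order $\alpha$. At least one of these constants is positive, so Lemma 5 gives (23). Lemma 6 and Proposition 7 now prove (ii). The residual $\|H\phi\|$ in Lemma 6 is much smaller than the distance from $\lambda_2$ to every other eigenvalue. So $\phi$ is within negligible distance of $\pm\psi/\|\psi\|$, which proves (iii).

It remains to show that $c_-=0$. Since $H\psi^+=H\psi^-$, every vector $f=x\psi^++y\psi^-$ satisfies
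$$\langle f,Hf\rangle=(x+y)^2\langle\psi^+,H\psi^-\rangle\le0.$$
Subtracting the $\Omega$-weighted mean of $f$ leaves $\langle f,Lf\rangle$ unchanged and reduces $\langle f,\Omega f\rangle$ by at most $CN(x^2+y^2)$. If $c_->0$, Lemma 5 and our sign convention give
$$\|\psi^+\|^2\ge\|\psi^-\|^2\ge Ne^{c_2\Lambda^2}.$$
The min–max principle on this two-dimensional space then yields $\lambda_3-\lambda_2\le Ce^{-c_2\Lambda^2}$, contradicting (ii).

Thus $c_-=0$. Given their trees, the incoming values $h_i$ in (18) are independent totally skewed stable variables, with scales proportional to $W_i^{1/\alpha}$. Their sum gives (8), and the absolute mean fixes $\kappa$. All subsequential limits coincide, which proves (i). ∎

## X. SUMMARY

We have determined the limiting statistics of spectral bisection for bounded, nonconstant degree distributions with minimum degree at least three and $0\le\Gamma<\Gamma_*$. One cluster of defects carries the $\ell^2$ weight of the second eigenvector, while typical vertices carry its $\ell^1$ weight. Under the $\ell^1$ normalization, the replica-symmetric equations of [3] remain exact in this regime. The solution they select has infinite variance, so it is not captured by their normalization through the second moment. Its signs divide each module in the proportions $1/\alpha$ and $1-1/\alpha$.

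The relevant defects have depth of order $\log\log N$. Convergence should therefore be very slow, and the theorem does not conflict with the accuracy of the EMA at the sizes tested in [3]. We have not treated $\Gamma\ge\Gamma_*$ or degrees below three, which occur in the Poisson model. The stable tail also suggests that a unit eigenvector has typical elements of size $N^{-1/\alpha+o(1)}$, but we have not proved this exponent.

## APPENDIX A: ESTIMATES FOR THE RANDOM GRAPH

*Pairing model.* Take a fixed pairing of half-edges with the prescribed number of crossing edges, and permute the half-edges of each module independently and uniformly. Conditioned on being simple, the resulting graph has the law of $G$. Given which half-edges cross, the model consists of two ordinary configuration models and one bipartite one, all of bounded degree. The probability of simplicity is therefore bounded below [17], and it suffices to prove high-probability statements for pairings.

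During sequential exposure, a partner is uniform among the free half-edges of its module. In particular, $j\le cN$ prescribed pairs are present with probability at most $(C/N)^j$.

*Local frequencies.* We use Maurey's inequality [18]. Suppose that a function of independent uniform permutations, on $m$ points in total, changes by at most $\eta$ under a transposition. Then it deviates from its mean by $t$ with probability at most $2\exp(-ct^2/(m\eta^2))$.

Together with sequential exposure, this gives convergence of the frequencies of labeled neighborhoods of fixed radius to their tree probabilities. For a property of unlabeled neighborhoods of radius at most $\sqrt{\log N}$, the frequency is within $N^{-1/3}$ of its tree probability, except with probability $\exp(-N^{1/4})$.

*Proof of (19).* For $u\le cN$, the expected number of $u$-sets spanning at least $u+j$ edges is at most
$$\binom Nu\binom{(\Delta u)^2}{u+j}(C/N)^{u+j}\le C^u(u/N)^j.$$
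Take $j=\lfloor C'u/\log(N/u)\rfloor+1$ with $C'$ large. The bound is then at most $e^{-u}(u/N)^{1/2}$, whose sum over $u$ tends to zero. For larger sets, (19) follows from the degree bound.

*Proof of (21).* A branch with degree $\delta$ throughout depth $n=\lfloor c\Lambda\rfloor$ has tree probability $N^{-o(1)}$, so one exists w.h.p. The vector equal to $r^j\sin(\pi j/n)$ on its generation $j\le n$ has Rayleigh quotient at most $\lambda_*+C/n^2$. Subtracting its weighted mean changes this by $N^{-1+o(1)}$.

For the second bound, choose $j$ with $(\delta b_\delta/\bar c)^j\le1/8$. On the tree, condition on the admissible paths of length $k-j$, of which there are at most $(\delta-1)^{k-j}$. Their numbers of continuations are independent, at most $(\delta-1)^j$, and have mean at most $(\delta-1)^j/8$. Hoeffding's inequality gives probability $C\exp(-c2^k)$ for membership in $X_k$. The local frequency estimate completes the proof.

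*Clusters of defects.* Use $k,\ell,X$ from Sec. VII and put $n=\lceil\log N\rceil$. The expected number of vertices whose $k$-ball contains a cycle is $O(\Delta^{2k})=o(n)$. So w.h.p. there are fewer than $n$ of them.

Suppose that a component of the $3\ell$-neighborhood of $X$ contains more than $(\log N)^2$ points of $X$. From a maximal separated subset, select $2n$ points at mutual distances greater than $2k$ that lie in a connected set of $O(n\ell)$ vertices. At least $n$ of their $k$-balls are trees. After these $n$ balls are contracted, they are joined by a tree with $O(n\ell)$ vertices, all of whose leaves are balls.

The expected number of ordered $n$-tuples of disjoint tree balls centered in $X$ is at most $(CNe^{-c2^k})^n$. There are $e^{O(n\ell)}$ choices for the shape of the joining tree and its half-edges. That tree has $n-1$ more new edges than new vertices, which contributes a factor $N^{1-n}$. The total expectation is at most $N\exp(Cn\ell-c2^kn)=o(1)$.

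## APPENDIX B: SECOND EIGENVALUE OF THE TRANSFER OPERATOR

We let $\mathcal K_1$ act on the Hardy space $H^2$, in the spirit of Mayer's treatment of the Gauss map [19]. Write $B=\zeta+1/\zeta$ with $0<\zeta\le r$, and
$$K_BF(x)=\frac1{B-x}\,F\Big(\frac1{B-x}\Big).$$
Substitution shows that the orthonormal basis
$$\frac{\sqrt{1-\zeta^2}}{1-\zeta x}\Big(\frac{x-\zeta}{1-\zeta x}\Big)^j,\qquad j\ge0,$$
diagonalizes $K_B$, with eigenvalues $\zeta^{2j+1}$. Thus $\mathcal K_1=\mathbb E[(d-1)K_B]$ is self-adjoint and positive, and
$$\langle F,K_BF\rangle\le\zeta^3\|F\|^2+\zeta(1-\zeta^2)^2|F(\zeta)|^2.$$
Suppose that $F(r/2)=0$. Dividing by the Blaschke factor at $r/2$ and using $r^2\le1/2$ gives
$$(1-\zeta^2)^2|F(\zeta)|^2\le\frac{(1-\zeta^2)(\zeta-r/2)^2}{(1-\zeta r/2)^2}\|F\|^2\le\frac87(\zeta-r/2)^2\|F\|^2.$$
Put $\zeta=ry$ with $0<y\le1$. From $B\ge r+1/r+(d-\delta)r/3$ we obtain $(d-\delta)r/3\le1/\zeta-1/r$, and hence $(d-1)\zeta\le(3-2y)/r$. Therefore
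$$(d-1)\langle F,K_BF\rangle\le r(3-2y)\Big[y^2+\frac87\Big(y-\frac12\Big)^2\Big]\|F\|^2\le\frac{19r}{14}\|F\|^2.$$
For the last step, the two terms are at most $1/2$ and $6/7$ when $y\le1/2$, and at most $1$ and $2/7$ when $y\ge1/2$.

Since $19r/14<0.96$, the spectral subspace of $\mathcal K_1$ above $0.96$ has dimension at most one. Finally, $\langle1,\mathcal K_1^n1\rangle=\mathcal K_1^n1(0)\asymp\tau(1)^n$. When $\lambda>0$ we have $\tau(1)>1$, so the one eigenvalue above $0.96$ exceeds one, and $1$ is not an eigenvalue. When $\lambda=0$, the eigenvalue $1$ has multiplicity at most one.
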